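# INFLUENCE DIAGRAMS AND NODE INSERTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whether one influence diagram entails another over the same nodes does not depend on what values the variables take. This is shown to fail once a single hidden node is inserted. There are a five-node tree $D$ and a diagram $E$ with one more node such that every finite-valued distribution obeying $D$ is a marginal of one obeying $E$, while some distribution of real variables obeying $D$ is not. Hence no system of transformations that is sound for all real variables is complete for finite ones. The positive half comes from a new sufficient condition, stated in terms of d-separation and valid for every distribution with a density relative to a product measure. For a family of diagrams built from a Markov chain and a set of chords, both kinds of entailment are characterized exactly. Real entailment holds if and only if no two chords cross, and finite entailment if and only if no chord is crossed twice.

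## INTRODUCTION

An influence diagram is a directed acyclic graph with a variable $X_v$ at each node $v$. The notation $I_D(X,Z,Y)$ means that $Z$ d-separates $X$ from $Y$ in the diagram $D$, and a distribution *obeys* $D$ if every such separation is a conditional independence. One diagram entails another over the same nodes when every distribution obeying the first obeys the second. [Verma and Pearl, 1988] proposed conditions for entailment and used them to explain the arc reversal and node removal of [Howard and Matheson, 1981]. Their conditions proved insufficient [Kočka et al., 2001], but their transformational view was borne out: every entailment is a sequence of arc additions and covered arc reversals [Chickering, 2002].

Verma and Pearl end by pointing to diagrams over different sets of nodes, and they discuss removing a node. This paper considers inserting one. Let $D$ be a diagram over $N$ and let $E$ be a diagram over $N\cup L$. The nodes of $L$ are *hidden*. A distribution over $N$ *extends to* $E$ if it is the marginal of a distribution obeying $E$. All variables take values in standard Borel spaces, and so may be regarded as real. No other restriction is ever placed on the hidden ones. Three relations can be distinguished:

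- $D\Rightarrow_f E$ if every *finite-valued* distribution obeying $D$ extends to $E$.
- $D\Rightarrow_d E$ if every *dominated* distribution obeying $D$ extends to $E$. A distribution is dominated if it has a density relative to a product of $\sigma$-finite measures, one for each node. All discrete and all nonsingular Gaussian distributions are dominated.
- $D\Rightarrow_r E$ if every distribution of *real* variables obeying $D$ extends to $E$.

Each relation implies the one listed before it. If no node is inserted, all three say that the separations of $E$ hold in $D$, because d-separation is complete for finite-valued distributions [Meek, 1995]. The question is whether the three relations still agree when a node is inserted.

The literature on hidden nodes uses both conventions. [Evans, 2016] allows arbitrary state spaces and gives reductions that preserve the set of marginals. [Henson et al., 2014] give further transformations. [Ansanelli et al., 2025] work with all finite state spaces, collect and extend the known rules, and determine the order completely for three visible nodes and partly for four. Constraints are known to depend on the number of values [Bonet, 2001], and they can disappear when attention is confined to continuous variables [Gunsilius, 2021]. I know of no earlier entailment that holds for all finite state spaces and fails for real variables.

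Theorem 1 below is a sufficient condition for $\Rightarrow_d$. Theorem 2 separates $\Rightarrow_d$, and hence $\Rightarrow_f$, from $\Rightarrow_r$. Theorem 3 determines all three relations on an infinite family.

One standard fact is used throughout. A distribution obeys a diagram if and only if it is the law of a system of *structural equations*
$$X_v=f_v\big(X_{\mathrm{pa}(v)},\varepsilon_v\big),$$
where $\mathrm{pa}(v)$ is the set of parents of $v$ and the noise terms $\varepsilon_v$ are independent [Lauritzen et al., 1990; Evans, 2016, Section 2]. Functions are always measurable, and equations between random variables hold almost surely.

## AN INSERTION RULE

A hidden node can hold the randomness used to generate several variables, so that its children can recompute variables that they do not see. The first lemma provides one source of randomness that serves all the children at once.

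The construction in its proof is the exponential race, also known as the Gumbel-max or Poisson functional representation [Maddison et al., 2014; Li and El Gamal, 2018]. The stability of its winner under reweighting was used for counterfactuals by [Oberst and Sontag, 2019]. Here that stability turns conditional independencies into functional dependencies.

**Lemma 1:** Let $P$ be a distribution over the disjoint union $U\cup W$. Suppose that $W$ is a single node or that $P$ is dominated. Then $P$ can be generated as $X_W=g(H,X_U)$, with $H$ independent of $X_U$, in such a way that the following holds for every $K\subseteq U\cup W$. If $X_{W\setminus K}$ is independent of $X_{U\setminus K}$ given $X_K$, then $X_W$ is a function of $(H,X_K)$.

**Proof:** Suppose $W$ is a single node. Take $H$ uniform on $(0,1)$, and let $g(\cdot,X_U)$ be the quantile function of $X_W$ given $X_U$. If $W\subseteq K$ there is nothing to prove. Otherwise $K\subseteq U$, and the conditional laws of $X_W$ given $X_U$ and given $X_K$ agree almost surely. So do their quantile functions.

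Now let $P$ have a finite density $p(u,w)$ relative to $\mu_U\times\mu_W$. The dominating measures may be taken to be probability measures. Let $H$ be the sequence $(T_k,Y_k)_{k\ge1}$, where the $T_k$ are the arrival times of a Poisson process of rate one and the $Y_k$ are independent draws from $\mu_W$.

Fix $u$ with $0<\int p(u,w)\,\mu_W(dw)<\infty$, which holds almost surely for $u=X_U$. The pairs $(T_k/p(u,Y_k),\,Y_k)$ with finite first entry form a Poisson process of intensity $dt\;p(u,w)\,\mu_W(dw)$. Thus a unique index $\kappa$ minimizes $T_k/p(u,Y_k)$, and $Y_\kappa$ has the conditional law of $X_W$ given $X_U=u$. Put $g(H,u)=Y_\kappa$.

Let $K$ satisfy the hypothesis, and write $J=K\cap U$ and $Z=K\cap W$. The independence gives a factorization
$$p(u,w)=r(u,w_Z)\,q(u_J,w)$$
almost everywhere, with $r$ and $q$ finite and nonnegative. The law of each pair $(X_U,Y_k)$ is absolutely continuous relative to $\mu_U\times\mu_W$, so almost surely the factorization holds at all of these pairs.

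Consider the indices $k$ with $(Y_k)_Z=X_Z$. They include $\kappa$. On all of them the factor $r$ has the same value $r(X_U,X_Z)$, which is positive because $p(X_U,Y_\kappa)>0$. Hence $\kappa$ is the unique one of these indices that minimizes $T_k/q(X_J,Y_k)$. This description of $\kappa$ uses only $H$ and $X_K$. □

Assume now that the hidden nodes of $E$ have no parents. A *schedule* is an ordered partition $W_1,\dots,W_m$ of $N$ into blocks, together with an *owner* in $N\cup L$ for each block. A node $v\in N$ *can use* a block if its owner is $v$ or a hidden parent of $v$ in $E$. Write $U_t=W_1\cup\dots\cup W_{t-1}$.

Each $v\in N$ keeps a set of *known* nodes, initially its parents in $E$ that belong to $N$. It goes through the blocks in order. At block $W_t$, let $K$ be the set of its known nodes in $U_t\cup W_t$. If $v$ can use $W_t$ and
$$I_D(W_t\setminus K,\;K,\;U_t\setminus K),$$
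then $v$ *acquires* $W_t$, and all nodes of $W_t$ become known to it. The schedule *succeeds* if every $v\in N$ comes to know itself.

**Theorem 1:** Let the hidden nodes of $E$ have no parents. If some schedule succeeds, then $D\Rightarrow_d E$. If some schedule whose blocks are single nodes succeeds, then $D\Rightarrow_r E$.

**Proof:** Let $P$ obey $D$, and let it be dominated unless all blocks are single nodes. Marginals of dominated distributions are dominated, so Lemma 1 applies to the marginal of $P$ on each $U_t\cup W_t$. Take the resulting $H_1,\dots,H_m$ independent, and define $X_{W_t}=g_t(H_t,X_{U_t})$ in turn. Then $X_N$ has law $P$.

For each node $o$ of $E$, let $\varepsilon_o$ be the list of the $H_t$ whose blocks $o$ owns. These lists are independent. For hidden $o$ put $X_o=\varepsilon_o$.

When $v$ acquires $W_t$, the displayed separation is an independence of $P$. By Lemma 1, $X_{W_t}$ is then a function of $H_t$ and of variables already known to $v$. Moreover $H_t$ is part of $\varepsilon_v$ or of a hidden parent of $v$. By induction, every variable known to $v$ is a function of $\varepsilon_v$ and the parents of $v$ in $E$. This includes $X_v$, so the variables satisfy structural equations for $E$. □

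With no hidden nodes, and with the nodes listed in an order consistent with $E$, each owning itself, this is the usual test for entailment. The new strength lies in blocks of more than one node.

## TWO OBSTRUCTIONS

The next two lemmas limit what one source of randomness can do. The first shows that Lemma 1 needs a density as soon as $W$ has two nodes. It rests on the same phenomenon as the familiar fact that a continuum of independent nonconstant random variables cannot be jointly measurable (compare [Evans, 2016, Remark 2.4]). The work is to show that every solution, and not just the race, would need something equally irregular.

**Lemma 2:** There is a Markov chain of four real variables $i,a,b,j$, in this order, for which no $H$ independent of $(i,j)$ and no functions $A,B$ satisfy both
$$a=A(H,i,b)\qquad\text{and}\qquad b=B(H,j,a).$$

**Proof:** Let $\mu$ be the law of a sequence $u=(u_1,u_2,\dots)$ of fair bits, and set $u_0=1$ by convention. Sequences, and pairs of sequences, can be coded as real numbers.

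Draw a pair $i=(u,v)$ as follows. With probability $1/2$ the entries are independent with law $\mu$, and otherwise they are two copies of one draw from $\mu$. Let $a$ be one of the two entries, chosen by a fair coin. Independently, draw $j\ge1$ with $\Pr(j=n)=2^{-n}$, and let $b$ be $0$ or $j$ according to another fair coin. Finally, condition on the event that bit number $b$ of the sequence $a$ equals $1$.

Before the conditioning, $(i,a)$ is independent of $(b,j)$, and the event involves only $a$ and $b$. So afterwards $i,a,b,j$ is a Markov chain. The event has probability at least $1/2$ given any value of $(i,j)$, so the conditioning does not change the null sets of $(i,j)$. Given $i=(u,v)$ and $j=n$, the pair $(a,b)$ is uniform on
$$\begin{aligned}
&\{(u,0),(u,n)\} &&\text{if } u=v \text{ and } u_n=1,\\
&\{(u,0),(v,0),(u,n)\} &&\text{if } u_n=1 \text{ and } v_n=0,\\
&\{(u,0),(v,0),(v,n)\} &&\text{if } u_n=0 \text{ and } v_n=1.
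\end{aligned}$$

Suppose that $H,A,B$ exist. Let $R(u,v)$ be the indicator of $A(H,(u,v),0)=u$, and let $S_n(u)$ be the indicator of $B(H,n,u)=0$. Given almost any value of $(i,j)$, the law of $H$ is unchanged and both equations hold almost surely. Consider the outcome $(u,0)$ in the first two cases above and the outcome $(v,0)$ in the third. With expectations taken over $H$, they give
$$\begin{aligned}
\mathbb E\,S_n(u)&=\tfrac12 &&\text{for $\mu$-almost all $u$ with } u_n=1, &&(1)\\
\mathbb E\,[R(u,v)\,S_n(u)]&\ge\tfrac13 &&\text{for $\mu^2$-almost all $(u,v)$ with } u_n=1,\ v_n=0, &&(2)\\
\mathbb E\,[(1-R(u,v))\,S_n(v)]&\ge\tfrac13 &&\text{for $\mu^2$-almost all $(u,v)$ with } u_n=0,\ v_n=1. &&(3)
\end{aligned}$$

Put $\sigma_n(u)=2u_nS_n(u)$. These functions of $(H,u)$ take values in $[0,2]$, so a subsequence converges weakly in $L^2$ of the product of the law of $H$ with $\mu$. Call the limit $\sigma(u)$. It too is a function of $(H,u)$.

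Fix $m$, and let $G$ be a set of sequences obtained by prescribing the first $m$ bits. Write $\langle\cdot\rangle$ for expectation when $H,u,v$ are independent and $u,v$ are drawn from $\mu$ conditioned on $G$. For $n>m$, (1) and (2) give
$$\langle\sigma_n(u)\rangle=\tfrac12,\qquad \big\langle R(u,v)\,\sigma_n(u)\,\big(1+(1-2v_n)\big)\big\rangle\ge\tfrac13 .$$
The functions $1-2v_n$ with $n>m$ are orthonormal on $G$. By Bessel's inequality, for fixed $H$ and $u$ the average of $R(u,v)(1-2v_n)$ over $v$ tends to zero. By bounded convergence, the term containing $1-2v_n$ therefore vanishes in the limit. Passing to the weak limit, and treating (3) in the same way, gives
$$\langle\sigma(u)\rangle=\langle\sigma(v)\rangle=\tfrac12,\qquad \langle R\,\sigma(u)\rangle\ge\tfrac13,\qquad \langle(1-R)\,\sigma(v)\rangle\ge\tfrac13 .$$
Adding the two inequalities shows that $\langle\max(\sigma(u),\sigma(v))\rangle\ge2/3$. Consequently
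$$\langle|\sigma(u)-\sigma(v)|\rangle=2\langle\max(\sigma(u),\sigma(v))\rangle-1\ge\tfrac13 .$$

Let $\sigma^{(m)}$ be the conditional expectation of $\sigma$ given $H$ and the first $m$ bits. It takes the same value at any $u,v\in G$, so the triangle inequality gives $\langle|\sigma(u)-\sigma^{(m)}(u)|\rangle\ge1/6$. Averaging over the $2^m$ choices of $G$ gives $\|\sigma-\sigma^{(m)}\|_1\ge1/6$ for every $m$. This contradicts the martingale convergence theorem. □

For dominated distributions, Lemma 1 meets those two requirements together. On a chain of five variables, however, certain requirements conflict even for binary values.

**Lemma 3:** There is a Markov chain of binary variables $i,a,c,b,j$, in this order and with $a\le c$, for which no $H$ independent of $(i,j)$ makes $(a,c,b)$ a function of $(H,i,j)$ and satisfies all of the following:

1. $c$ is a function of $(H,i,a,b)$, and also a function of $(H,j,a,b)$;
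2. $b$ is a function of $(H,j,c)$;
3. $a$ is a function of $(H,i,c,b)$.

The same chain also rules out the mirror image of these conditions, in which $i,a$ are exchanged with $j,b$.

**Proof:** Give a configuration the weight $3^{1-c}$ if $a\le i$, $a\le c$, $b\le c$ and $b\le j$, and the weight $0$ otherwise. Each factor involves only consecutive variables, so normalizing gives a Markov chain. It is symmetric under the exchange.

Suppose that $H$ exists, and let $F(i,j)$ be the value of $(a,c,b)$ that it determines. All four values of $(i,j)$ have positive probability. So for almost every value of $H$, all four resulting configurations have positive weight and satisfy the functional relations. Let $Q_{ij}$ be the event $F(i,j)=(0,1,0)$. Its probability is $1/(3+(1+i)(1+j))$.

The triple $F(0,0)$ always has $a=b=0$. Comparing it with $F(1,0)$ and with $F(0,1)$ by condition 1 shows that $Q_{10}$ and $Q_{01}$ are both contained in $Q_{00}$.

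Now suppose that $Q_{10}$ and $Q_{01}$ both occur, and consider $F(1,1)$. If it had $c=0$, it would have $a=b=0$, and comparison with $F(1,0)$ would violate condition 1. So it has $c=1$. Comparison with $F(0,1)$ by condition 2 gives $b=0$. Comparison with $F(1,0)$ by condition 3 then gives $a=0$. Thus $Q_{11}$ occurs, and
$$\tfrac17=\Pr(Q_{11})\ge\Pr(Q_{10})+\Pr(Q_{01})-\Pr(Q_{00})=\tfrac15+\tfrac15-\tfrac14=\tfrac3{20},$$
which is false. □

## ENTAILMENT WITH ONE INSERTED NODE

Table 1 defines two diagrams. The first is the path $i\to a\to b\to j$ with an extra leaf $c$ below $b$. The second has a hidden node $h$.

| node | $i$ | $j$ | $b$ | $a$ | $c$ | $h$ |
|---|---|---|---|---|---|---|
| parents in $D$ | none | $b$ | $a$ | $i$ | $b$ | (absent) |
| parents in $E$ | none | $i$ | $i,j,h$ | $i,b,h$ | $a,j,h$ | none |

*Table 1: a pair of diagrams that separates finite from real entailment*

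In $E$, the node $a$ must be produced without seeing $j$, and the node $c$ must learn $b$ without seeing $i$. Generating $b$ before $a$ meets the first need, and generating $a$ before $b$ meets the second. In effect, the arc between $a$ and $b$ has to be used in both directions at once.

**Theorem 2:** The diagrams of Table 1 satisfy $D\Rightarrow_d E$, and hence $D\Rightarrow_f E$. They do not satisfy $D\Rightarrow_r E$.

**Proof:** Use the schedule $\{i\},\{j\},\{a,b\},\{c\}$, with owners $i,j,h,c$. Each of $i$, $j$ and $b$ knows all nodes of the blocks before its own, and so acquires its own block. The node $a$ acquires $\{a,b\}$ because $I_D(a,\{i,b\},j)$. The node $c$ acquires $\{a,b\}$ because $I_D(b,\{a,j\},i)$, and then acquires $\{c\}$ because $I_D(c,\{a,b,j\},i)$. Theorem 1 gives $D\Rightarrow_d E$.

Now take the chain of Lemma 2 and put $c=b$. This distribution obeys $D$. Suppose it extends to $E$, write structural equations for the extension, and let $H=(X_h,\varepsilon_a,\varepsilon_c)$. The pair $(i,j)$ is a function of $(\varepsilon_i,\varepsilon_j)$, so it is independent of $H$. The equation for $a$ makes $a$ a function of $(H,i,b)$. The equation for $c$ makes $b$ a function of $(H,j,a)$. This contradicts Lemma 2. □

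The same difference can be measured exactly along a chain of any length. Fix $n\ge2$. A *chord* is a pair of integers $(l,r)$ with $0\le l$ and $l+2\le r\le n$. It *covers* the nodes strictly between $l$ and $r$. Two chords *cross* if they can be written as $(l,r)$ and $(l',r')$ with $l<l'<r<r'$. If $0,\dots,n$ are placed around a circle, this is the ordinary crossing of straight chords.

A set $\mathcal C$ of chords defines two diagrams.

- $D_{\mathcal C}$ consists of the chain $0\to1\to\dots\to n$ and one childless node for each chord, called its *sensor*. The parents of a sensor are the nodes that its chord covers.
- $E_{\mathcal C}$ has the same nodes and a hidden node $h$. The nodes $0$ and $h$ have no parents, and $n$ has the parent $0$. Each of $1,\dots,n-1$ has the parents $0,n,h$. The sensor of $(l,r)$ has the parents $l,r,h$.

Thus each sensor is moved from a stretch of the chain to the two nodes that screen that stretch off from the rest of the chain.

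**Theorem 3:** For every set $\mathcal C$ of chords:

1. $D_{\mathcal C}\Rightarrow_r E_{\mathcal C}$ if and only if no two chords of $\mathcal C$ cross.
2. $D_{\mathcal C}\Rightarrow_f E_{\mathcal C}$ if and only if $D_{\mathcal C}\Rightarrow_d E_{\mathcal C}$, if and only if each chord of $\mathcal C$ crosses at most one other. When this fails, there is a counterexample in which every variable has at most three values.

**Proof:** (Sufficiency) Assume that each chord crosses at most one other. The schedule begins with $\{0\}$ and $\{n\}$, each owning itself. It ends with the sensors, one at a time, each owning itself. The blocks in between are owned by $h$, and are produced by *treating* the interval $[0,n]$ as follows.

An interval of length one needs no treatment. To treat a longer interval $[s,t]$, let $\mathcal C'$ be the set of chords of $\mathcal C$ contained in $[s,t]$, other than $(s,t)$.

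Suppose first that some node $v$ with $s<v<t$ is covered by no chord of $\mathcal C'$. Append the block $\{v\}$ and treat $[s,v]$ and $[v,t]$. Each chord of $\mathcal C'$ lies in one of these two intervals.

Suppose instead that every such node is covered. Since $s+1$ is covered, there is a largest $y$ with $(s,y)\in\mathcal C'$, and $y<t$. Some $(x,z)\in\mathcal C'$ covers $y$, and $x>s$ by the choice of $y$. So $(s,y)$ and $(x,z)$ cross each other, and hence cross nothing else.

If $z<t$, then some $(x',z')\in\mathcal C'$ covers $z$. The choice of $y$ excludes $x'=s$. If $s<x'<y$, this chord crosses $(s,y)$, and if $x'\ge y$, it crosses $(x,z)$. Both are impossible, so $z=t$.

No third chord $(l,r)\in\mathcal C'$ covers $x$. If $r<t$ it would cross $(x,t)$, and if $r=t$ then $l>s$ and it would cross $(s,y)$. Symmetrically, no third chord covers $y$. Append the block $\{x,y\}$ and treat $[s,x]$, $[x,y]$ and $[y,t]$. Each chord of $\mathcal C'$ other than $(s,y)$ and $(x,t)$ lies in one of these three intervals.

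It follows that every chord of $\mathcal C$ is either a treated interval or one of the two crossing chords at a step of the second kind.

It remains to check that the schedule succeeds. The nodes $0$ and $n$ acquire their own blocks at once. A path through a sensor is blocked unless that sensor is given, so among the chain nodes d-separation is ordinary separation along the chain. When the block for $[s,t]$ is appended, $s$ and $t$ lie in earlier blocks and no node between them does. So a child of $h$ that knows $s$ and $t$ at that point acquires this block, and by induction it acquires every block inside $[s,t]$.

This applies to the nodes $1,\dots,n-1$, which know $0$ and $n$. It also applies to the sensor of any treated interval.

The sensor of a crossing chord $(s,y)$ knows $s$ and $y$, and these separate $x$ from all other nodes in earlier blocks. So it acquires $\{x,y\}$, and then all blocks inside $[s,x]$ and $[x,y]$. The sensor of $(x,t)$ is symmetric.

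Every sensor therefore comes to know its parents in $D_{\mathcal C}$. Having no children, it is d-separated from the remaining earlier nodes by any set that contains those parents, so it acquires its own block.

Theorem 1 gives $D_{\mathcal C}\Rightarrow_d E_{\mathcal C}$. If no two chords cross, steps of the second kind never occur. All blocks are then single nodes, and $D_{\mathcal C}\Rightarrow_r E_{\mathcal C}$.

(Necessity) Take a Markov chain of at most $n+1$ variables. Divide $0,\dots,n$ into consecutive nonempty *runs*, one for each variable, and let every node be a copy of the variable of its run. Let each sensor be any chosen function of the nodes that its chord covers, constant unless specified. The resulting distribution obeys $D_{\mathcal C}$.

Suppose it extends to $E_{\mathcal C}$. In structural equations for the extension, let $H$ consist of $X_h$ and the noise terms of all nodes except $0$ and $n$. Then $H$ is independent of $(X_0,X_n)$, the whole chain is a function of $(H,X_0,X_n)$, and the sensor of $(l,r)$ is a function of $(H,X_l,X_r)$.

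For part 1, let $(l,r)$ and $(l',r')$ be chords of $\mathcal C$ with $l<l'<r<r'$. Use the chain of Lemma 2, and start the runs of $i,a,b,j$ at $0,\ l+1,\ r,\ r'$. Let the sensor of $(l,r)$ equal $a$ and the sensor of $(l',r')$ equal $b$. Then $a$ is a function of $(H,i,b)$ and $b$ is a function of $(H,a,j)$, contrary to Lemma 2.

For part 2, let $(l,r)$ cross two distinct chords $(x,x')$ and $(y,y')$. The consequences of an extension listed above are symmetric under reflection of the chain, and the reverse of a Markov chain is a Markov chain. So, after reflecting and renaming if necessary, one of three cases holds:

- (A) $x<l<x'<r$ and $l<y<r<y'$;
- (B) $l<x<y<r$, and both $x'$ and $y'$ exceed $r$;
- (C) $l<x=y<r<x'<y'$.

Use the chain of Lemma 3, with the runs and sensors given in Table 2. An entry such as "$c$ from $a,b$" means that the sensor is set equal to $c$, which is carried by a covered node, and that the two ends of the chord carry $a$ and $b$. It therefore makes $c$ a function of $(H,a,b)$.

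| case | first nodes of the runs of $i,a,c,b,j$ | sensor of $(l,r)$ | sensor of $(x,x')$ | sensor of $(y,y')$ |
|---|---|---|---|---|
| A | $0,\ l,\ l+1,\ r,\ r+1$ | $c$ from $a,b$ | $a$ from $i,c$ | $b$ from $c,j$ |
| B | $0,\ l+1,\ x+1,\ r,\ \min(x',y')$ | $(a,c)$ from $i,b$ | $c$ from $a,j$ | $b$ from $c,j$ |
| C | $0,\ l+1,\ r,\ x',\ y'$ | $a$ from $i,c$ | $c$ from $a,b$ | $b$ from $a,j$ |

*Table 2: the three ways in which a chord can be crossed twice*

Cases A and B give the three conditions of Lemma 3, and case C gives their mirror image. So the distribution does not extend to $E_{\mathcal C}$. All its variables are binary or constant, except for the sensor $(a,c)$, which has three values because $a\le c$. □

## APPLICATIONS

Theorem 2 limits what can be achieved by transforming diagrams. Consider diagrams with visible nodes $N$ and any number of hidden nodes. Call a transformation from one such diagram to another *sound for real variables* if every distribution over $N$ that extends to the first also extends to the second.

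**Corollary:** No sequence of transformations that are sound for real variables leads from $D$ to $E$ in Table 1, although $D\Rightarrow_f E$.

**Proof:** Such a sequence would give $D\Rightarrow_r E$. □

The corollary covers arc addition, arc reversal, the removal of hidden nodes, and the reductions of [Evans, 2016, Lemmas 3.7–3.9] in either direction. It equally covers any future rule that is valid for arbitrary state spaces, whether or not that rule is local or computable. Chickering's theorem therefore has no extension to inserted nodes that serves finite and real variables alike. A complete set of rules for the finite order of [Ansanelli et al., 2025] must, by five visible nodes, include one that is false for real variables. Theorem 1 supplies such a rule.

Lemma 3 also has a meaning that does not mention diagrams. A *bridge* of a Markov chain is its law given the two end values. Any two bridges of a finite chain can be coupled so that, whenever they agree at two nodes, they agree at all nodes in between. This is an instance of the disagreement coupling of [van den Berg and Maes, 1994]. Lemma 3 shows that the four bridges of a binary chain on five nodes cannot always be coupled in this way simultaneously. A similar gap between pairs and families is known for maximal couplings [Lorberbom et al., 2021]. Theorem 3 identifies exactly the sets of node pairs at which this agreement can be guaranteed, for all bridges at once, in every finite chain.

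These results have three limitations. Theorem 1 is shown to be necessary only for the family of Theorem 3. The failure for real variables concerns exact representation, and no claim is made that it can be detected from samples. Finally, Theorem 2 concerns entailment in one direction. Whether two diagrams with hidden nodes can be *equivalent* for all finite variables, yet inequivalent for real ones, is not settled here.
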